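# A MULTILEVEL RANDOM COORDINATE METHOD WITH FEASIBLE EDGE UPDATES FOR LINEARLY CONSTRAINED SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function with block-wise Lipschitz gradient over a connected network of $N$ nodes, under one linear constraint that involves every node. Necoara and Patrascu obtained the expected rate $\mathcal O(1/(\lambda_2(Q)k))$ with a method that stays feasible and changes only two neighboring blocks per iteration. We give a method with the same two properties. For uniform data (equal Lipschitz constants $L$ and equal block norms of the constraint), its expected error after a prescribed number $k\ge N^{o(1)}\Gamma$ of iterations is at most $N^{o(1)}\Gamma^2LR^2/k^2$. Here $R$ is the initial distance to a solution and $\Gamma$ is the value of an isoperimetric linear program on the graph. For general data, $\Gamma$ increases by $\sqrt N$ times the diameter. On a square grid, the dependence of the iteration count on $N$ drops to $N^{1+o(1)}$, from $N^{3/2}$ in the best earlier accelerated bound known to us. For uniform data and every graph, the rate is optimal up to $N^{o(1)}$ among oblivious linear methods with feasible edge updates. The method also handles a constraint that balances many goods at once. With sufficiently many goods, it is optimal up to $N^{o(1)}$ among all randomized methods with feasible edge updates.

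**Key words.** coordinate descent, acceleration, coupled constraints, networks, isoperimetric inequality, lower complexity bounds

**AMS subject classifications.** 90C06, 90C25, 90C35, 90C60

## 1. Introduction

When the agents of a network share a resource, one would like to run the optimization algorithm on the allocation itself. In each iteration two neighbors evaluate their partial gradients at the current allocation and then trade with each other, so that the resource constraint always holds. We call such methods *edge-local*. This paper asks how fast they can converge on a given graph.

Building on Nesterov's random coordinate descent [2], Necoara and Patrascu [1] introduced the edge-local method (RCD), which draws edges independently. Their main result [1, Theorem 3.3] is
$$
\phi_k-f^*\le \frac{R^2(x^0)}{\lambda_2(Q)\,k}.\tag{1.1}
$$
Here $\phi_k$ is the expected objective value, $R(x^0)$ is the radius of the initial level set, and $Q$ is a Laplacian-type matrix built from the edge probabilities. Extensions and refinements with rate $1/k$ appear in [3, 4, 5]. In particular, [4] removes the level set for separable objectives on the complete graph.

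The closest later work is the accelerated sketch descent of Necoara and Takáč [6]. For pair updates, its worst-case bound is at best of order $NR^2/(\lambda_2(Q)k^2)$. That method is not edge-local, because momentum changes every block of the query point in every iteration. Optimal decentralized methods for coupled constraints [7, 8] concern separable objectives and do not keep the iterates feasible.

We construct an edge-local method which, for uniform data and $k\ge N^{o(1)}\Gamma$, satisfies
$$
\phi_k-f^*\le N^{o(1)}\,\frac{\Gamma^2LR^2}{k^2}.\tag{1.2}
$$
The number $\Gamma$ is the least total edge weight for which every set $B$ of at most $N/2$ nodes has boundary weight at least $\sqrt{|B|}$. We show that $2L\Gamma^2\le (N-1)/\lambda_2(Q)$ for every choice of probabilities. Thus (1.2) improves (1.1) by a factor of at least $k/N^{1+o(1)}$, even when the probabilities solve the semidefinite program of [1]. It is never worse than the bound of [6] by more than $N^{o(1)}$, and on a square grid it is better by $N^{1-o(1)}$.

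Two lower bounds, valid on every graph, match (1.2) up to $N^{o(1)}$. The first concerns oblivious linear methods and a single constraint. The second concerns all edge-local methods, but requires many goods. Neither applies to methods that give up feasibility. Unlike (RCD), our method uses memory, follows a random schedule drawn in advance, and is not monotone.

The method accelerates proximal steps on random subsets of the nodes and computes these steps recursively. The acceleration is that of Monteiro and Svaiter [9], used in expectation. The recursion is modeled on recursive preconditioning [10] and repeated uniform sampling [11]. The key estimate is a leave-one-out argument in the spirit of [11, 12]. The sources of the lower bound techniques are given where we use them.

Section 2 describes the problem and the class of methods. Section 3 presents the algorithm, proves its rate, compares it with earlier bounds and establishes the lower bounds.

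## 2. Problem formulation

Let $G=(V,E)$ be a connected undirected graph with $N\ge3$ nodes, shortest path distance $\operatorname{dist}$ and diameter $D$. Node $i$ holds a block $x_i\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$. We write $x=\sum_iU_ix_i$ and $\nabla_if=U_i^T\nabla f$. Norms are Euclidean unless marked otherwise, and $C$ denotes absolute constants that may change from line to line. The problem is
$$
f^*=\min\Big\{f(x):\ a^Tx=\sum_{i\in V}a_i^Tx_i=0\Big\},\tag{2.1}
$$
and $S$ denotes its feasible subspace.

**Assumption 1.** *The function $f$ is convex and differentiable, (2.1) has a solution $x^*$, and there are constants $L_i>0$ with*
$$
\|\nabla_if(x+U_it)-\nabla_if(x)\|\le L_i\|t\|\qquad\text{for all }x,\ t,\ i .
$$

**Assumption 2.** *Each $a_i$ is an $n_i\times m$ matrix with $a_i^Ta_i=\alpha_i^2I_m$ and $\alpha_i>0$.*

For $m=1$ this is the problem of [1], and Assumption 2 only says that $a_i\ne0$. Some such condition is needed, since no resource can pass through a node with $a_i=0$. The choice $a_i=I_m$ gives the allocation of $m$ goods, as in [3]. We call the data *uniform* if $L_i=L$ and $\alpha_i=1$ for all $i$. For a feasible starting point $x^0$ put
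$$
R=\|x^0-x^*\|,\qquad R_L^2=\sum_iL_i\|x_i^0-x_i^*\|^2 .
$$
Note that $R\le R(x^0)$, and that $R$ is finite even when the level set is unbounded.

In iteration $t=0,1,\dots$, an *edge-local method* selects an edge $e_t=\{i,j\}$ and receives $\nabla_{e_t}f(x^t)=(\nabla_if(x^t),\nabla_jf(x^t))$. It then moves to a point $x^{t+1}\in S$ that differs from $x^t$ only in blocks $i$ and $j$. Its choices may be random and may depend on everything observed so far. We write $\phi_k=\mathbb Ef(x^k)$.

Such a method is *oblivious linear* if
$$
x^{t+1}=x^t+\sum_{s\le t}M_{t,s}\nabla_{e_s}f(x^s),
$$
where the joint distribution of the edges and the matrices $M_{t,s}$ depends only on $G$, $a$, the $L_i$ and the total number of iterations. The method (RCD) is an example.

For $B\subset V$ let $\partial B$ be the set of edges with exactly one end in $B$. The graph enters our results through
$$
\Gamma=\min_{w\ge0}\Big\{\sum_{e\in E}w_e:\ \ w(\partial B)\ge\sqrt{|B|}\ \text{ whenever }1\le|B|\le N/2\Big\},\tag{2.2}
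$$
where $w(\partial B)=\sum_{e\in\partial B}w_e$. We set $\bar\Gamma=\Gamma$ if the ratios $\alpha_i^2/L_i$ are all equal, and $\bar\Gamma=\Gamma+\sqrt N D$ otherwise.

A convex differentiable function $h$ is *block $L$-smooth* if it satisfies the inequality of Assumption 1 with all constants equal to $L$. If $d$ is supported on $s$ blocks, then $x+d$ is the average of the $s$ points $x+sU_id_i$. Hence, as in [2],
$$
h(x+d)\le h(x)+\langle\nabla h(x),d\rangle+\frac{sL}2\|d\|^2 .\tag{2.3}
$$
By [13, Theorem 2.1.5], the restriction of $h$ to an affine subspace in which only $s$ blocks vary therefore has an $sL$-Lipschitz and $1/(sL)$-cocoercive gradient.

## 3. A multilevel random coordinate method

The substitution $x_i\mapsto\sqrt{L_i}\,x_i$ preserves Assumption 2 and edge-locality, and replaces $\alpha_i^2$ by $\alpha_i^2/L_i$. Until the end of Section 3.1 we may thus assume $L_i=1$, so that $R_L=R$.

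Among the nodes with the largest $\alpha_i$, fix a root $o$ with the smallest mean distance
$$
\bar D=\frac1{N-1}\sum_v\operatorname{dist}(o,v).
$$
For $I\subseteq V\setminus\{o\}$, let $S_I$ be the subspace of feasible vectors supported on $I\cup\{o\}$. The orthogonal projector $P_I$ onto $S_I$ is given on these blocks by
$$
(P_Ig)_i=g_i-a_i\pi,\qquad \pi=\frac{\sum_{j\in I\cup\{o\}}a_j^Tg_j}{\sum_{j\in I\cup\{o\}}\alpha_j^2}.
$$
A *tour* of $I$ is a shortest closed walk of positive length through $I\cup\{o\}$. Its length is denoted by $\tau(I)$. Tours that are optimal within a factor of two can be computed from minimum spanning trees, and using them changes only constants.

**Lemma 3.1.** *If $x\in S$ and $d\in S_I$, then an edge-local method can move from $x$ to $x+d$ in $\tau(I)$ iterations.*

*Proof.* Let $o=v_0,v_1,\dots,v_\tau=o$ be the tour. Let $d^{(t)}$ agree with $d$ on the blocks $v_1,\dots,v_t$ and vanish elsewhere. The points
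$$
x+d^{(t)}-\alpha_{v_t}^{-2}\,U_{v_t}a_{v_t}\,a^Td^{(t)},\qquad t=0,\dots,\tau,
$$
are feasible and lead from $x$ to $x+d$. Consecutive points differ only in blocks $v_{t-1}$ and $v_t$. ∎

**Lemma 3.2.** *If $I$ contains each node of $V\setminus\{o\}$ independently with probability $q$, then*
$$
\mathbb E\,\tau(I)\le C\sqrt q\,\Gamma\ln N+2\bar D .
$$
*Moreover, $\sqrt N\,\bar D\le C\bar\Gamma\ln N$.*

*Proof.* By the theorem of Fakcharoenphol, Rao and Talwar [14], there is a random weighted tree containing $V$ whose metric $\delta$ satisfies $\delta\ge\operatorname{dist}$ and $\mathbb E\,\delta\le C\ln N\cdot\operatorname{dist}$ on all pairs of nodes of $V$. Let $w$ solve (2.2), and fix a tree with $\sum_{\{u,v\}\in E}w_{uv}\delta(u,v)\le C\Gamma\ln N$.

A tree edge $t$, of length $\lambda_t$, splits $V$ into two parts. Call the smaller part $B_t$. Then
$$
\sum_t\lambda_t\sqrt{|B_t|}\le\sum_t\lambda_t\,w(\partial B_t)=\sum_{\{u,v\}\in E}w_{uv}\,\delta(u,v)\le C\Gamma\ln N.\tag{3.1}
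$$
The subtree spanned by $I$ contains $t$ only if $I$ meets $B_t$. This has probability at most $\min\{1,q|B_t|\}\le\sqrt{q|B_t|}$. Visiting $I$ in depth-first order, along shortest paths of $G$, gives a closed walk at most twice as long as that subtree.

If $I\neq\emptyset$, we attach $o$ to a uniformly chosen element of $I$, which adds $2\bar D$ in conditional expectation. If $I=\emptyset$, then $\tau(I)=2\le2\bar D$. This proves the first claim.

The second claim is trivial when $\bar\Gamma=\Gamma+\sqrt ND$. Otherwise $o$ minimizes the mean distance over all nodes, so
$$
N(N-1)\bar D\le\sum_{u,v}\delta(u,v)\le2N\sum_t\lambda_t|B_t|\le 2N^{3/2}\sum_t\lambda_t\sqrt{|B_t|},
$$
and (3.1) applies. ∎

Lemma 3.2 explains the design of the method. Keeping a fraction $q$ of the nodes reduces the main term in the tour bound by the factor $\sqrt q$. We shall see that it increases the number of accelerated steps by a factor of about $1/\sqrt q$, so all levels of sampling have comparable cost bounds.

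We use the parameters
$$
J=\Big\lceil\sqrt{\ln N/\ln\ln N}\Big\rceil,\qquad b=\lceil N^{1/(2J)}\rceil,\qquad\rho=\lceil\log_{3/2}(5N)\rceil,
$$
and, for the levels $\ell=0,\dots,J$,
$$
\kappa_\ell(I)=\begin{cases}625\,b^2,&\ell<J,\\ |I|+1,&\ell=J,\end{cases}\qquad\qquad \eta_\ell(I)=\frac1{2^\ell\kappa_\ell(I)} .
$$

> **Multilevel Random Coordinate (MRC) Method.** Run $\mathrm{Acc}_0(f,V\setminus\{o\},x^0,T)$.
>
> **Procedure** $\mathrm{Acc}_\ell(h,I,u^0,T)$. Set $z^0=u^0$, make the following *pass* for $t=1,\dots,T$, and return $u^T$.
>
> 1. $y^t=\frac{t-1}{t+1}u^{t-1}+\frac2{t+1}z^{t-1}$.
> 2. $u^t=\mathrm{Step}_\ell(h,I,y^t)$.
> 3. $z^t=z^{t-1}-t\,\eta_\ell(I)\,P_I\nabla h(u^t)$.
>
> **Procedure** $\mathrm{Step}_\ell(h,I,y)$. If $\ell=J$, return $y-\eta_J(I)P_I\nabla h(y)$. Otherwise:
>
> 1. Draw $I'\subseteq I$, keeping each node independently with probability $b^{-2}$.
> 2. Set $H=h+2^{\ell-1}\|\cdot-y\|^2$ and $u=y$.
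> 3. Repeat $\rho$ times: $u\leftarrow\mathrm{Acc}_{\ell+1}\big(H,I',u,\lceil3\sqrt{\kappa_{\ell+1}(I')}\rceil\big)$.
> 4. Return $u$.

All points in $\mathrm{Acc}_\ell(h,I,u^0,T)$ lie in $u^0+S_I$. A pass is executed on the network as follows. One tour moves the current point from $u^{t-1}$ to $y^t$, by Lemma 3.1. The call to $\mathrm{Step}_\ell$ leaves the network at $u^t$. A second tour reads the partial gradients there and accumulates $\pi$, and a third distributes $\pi$. The call to $\mathrm{Step}_J$ likewise takes three tours. Apart from recursive calls, a pass therefore takes at most $6\tau(I)$ iterations.

Every $h$ that occurs is $f$ plus a known separable quadratic. Each node stores only its own blocks of $\mathcal O(J)$ vectors, and each message consists of $\mathcal O(m)$ numbers. The random sets do not depend on $f$ and can be generated from a shared seed. All displacements are linear in the gradients that have been read. Hence (MRC) is edge-local and oblivious linear.

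To meet a budget of $k$ iterations, let $\bar k$ be the expected number of iterations in one pass at level $0$, recursive calls included. We take $T=\lfloor k/(2\bar k)\rfloor$ and draw all random sets in advance. If the resulting schedule is longer than $k$, we draw it again. If it is shorter, we append idle iterations. The upper bound (3.4) below may be used in place of $\bar k$.

### 3.1. Rate of convergence in expectation

The first lemma is the potential argument of [9], with its hypothesis required only in expectation.

**Lemma 3.3.** *Let $h$ be convex and differentiable, and let $\eta=\eta_\ell(I)$. Suppose that for every $y$, the point $u=\mathrm{Step}_\ell(h,I,y)$ and the vector $g=P_I\nabla h(u)$ satisfy*
$$
\mathbb E\langle g,y-u\rangle\ge\eta\,\mathbb E\|g\|^2.\tag{3.2}
$$
*Then, for every $v\in u^0+S_I$, the output of $\mathrm{Acc}_\ell(h,I,u^0,T)$ satisfies*
$$
\mathbb Eh(u^T)-h(v)\le\frac{\|u^0-v\|^2}{\eta T^2}.
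$$

*Proof.* Put $A_t=\eta t(t+1)/2$, $g^t=P_I\nabla h(u^t)$ and
$$
\Psi_t=A_t\big(h(u^t)-h(v)\big)+\tfrac12\|z^t-v\|^2 .
$$
We have $A_t=A_{t-1}+\eta t$ and $A_ty^t=A_{t-1}u^{t-1}+\eta tz^{t-1}$. Convexity on $u^0+S_I$ gives
$$
\begin{aligned}
\Psi_t-\Psi_{t-1}&\le A_{t-1}\langle g^t,u^t-u^{t-1}\rangle+\eta t\langle g^t,u^t-v\rangle-\eta t\langle g^t,z^{t-1}-v\rangle+\tfrac12\eta^2t^2\|g^t\|^2\\
&=-A_t\langle g^t,y^t-u^t\rangle+\tfrac12\eta^2t^2\|g^t\|^2 .
\end{aligned}
$$
By (3.2), the conditional expectation of the last line is nonpositive. Hence $\mathbb E\Psi_T\le\Psi_0=\frac12\|u^0-v\|^2$. ∎

The next lemma is the key estimate. It says that after a proximal step on a random subset, the gradient is controlled also on the nodes that were not sampled.

**Lemma 3.4.** *Let $h$ be block $L$-smooth, fix $y$, and put $H=h+\frac L2\|\cdot-y\|^2$. For $I'\subseteq I$, let $d(I')$ minimize $H(y+d)$ over $d\in S_{I'}$. If $I'$ contains each node of $I$ independently with probability $q>0$, then*
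$$
\mathbb E\,\|P_I\nabla h(y+d(I'))\|^2\le\frac{144L^2}{q}\,\mathbb E\|d(I')\|^2 .
$$

*Proof.* Fix $I'$, and write $d=d(I')$ and $\bar u=y+d$. By the KKT conditions there is $\pi\in\mathbb R^m$ such that $r=\nabla H(\bar u)-a\pi$ vanishes on the blocks of $I'\cup\{o\}$. Since $\nabla h(\bar u)-a\pi=r-Ld$ and $P_Ia=0$,
$$
\|P_I\nabla h(\bar u)\|^2\le L^2\|d\|^2+\sum_{i\in I\setminus I'}\|r_i\|^2.\tag{3.3}
$$

Fix $i\in I\setminus I'$ and let $d'=d(I'\cup\{i\})$. For every $v\in S_{I'\cup\{i\}}$ we have $\langle\nabla H(\bar u),v\rangle=\langle r_i,v_i\rangle$. As $d_i=0$, convexity yields
$$
H(y+d')\ge H(\bar u)+\langle r_i,d'_i\rangle .
$$
For an upper bound, take $t\in\mathbb R^{n_i}$ and
$$
v=U_it-\alpha_o^{-2}U_oa_oa_i^Tt\in S_{I'\cup\{i\}} .
$$
The choice of the root gives $\|v\|^2\le2\|t\|^2$. Applying (2.3) to $h$ with $s=2$ and adding the quadratic term of $H$, we get
$$
H(y+d')\le H(\bar u+v)\le H(\bar u)+\langle r_i,t\rangle+3L\|t\|^2 .
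$$
With $t=-r_i/(6L)$, the two bounds give $\|r_i\|^2/(12L)\le-\langle r_i,d_i'\rangle$. Therefore
$$
\|r_i\|\le12L\,\|d_i(I'\cup\{i\})\|.
$$

The event $i\in I'$ is independent of $I'\setminus\{i\}$, so
$$
\mathbb E\big[\mathbf 1_{i\notin I'}\|d_i(I'\cup\{i\})\|^2\big]=\frac{1-q}q\,\mathbb E\big[\mathbf 1_{i\in I'}\|d_i(I')\|^2\big].
$$
Summing over $i$, the expectation of (3.3) is at most $\big(1+144\frac{1-q}q\big)L^2\,\mathbb E\|d\|^2$. ∎

**Lemma 3.5.** *If $0\le\ell\le J$ and $h$ is block $2^\ell$-smooth, then (3.2) holds for all $I$ and $y$.*

*Proof.* We use downward induction on $\ell$. For $\ell=J$, let $g'=P_I\nabla h(y)$, so that $y-u=\eta g'$. Cocoercivity on $y+S_I$ reads $\langle g'-g,\eta g'\rangle\ge\eta\|g'-g\|^2$. This is equivalent to $\langle g,g'\rangle\ge\|g\|^2$, which is (3.2).

Now let $\ell<J$ and $L=2^\ell$. Condition on $I'$, and define $d$ and $\bar u$ as in Lemma 3.4. The function $H$ is $L$-strongly convex and block $2L$-smooth. By the induction hypothesis and Lemma 3.3, one call of $\mathrm{Acc}_{\ell+1}$ maps a point $u$ to a point $u^+$ with
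$$
\frac L2\,\mathbb E\|u^+-\bar u\|^2\le\mathbb EH(u^+)-H(\bar u)\le\frac{2L}9\|u-\bar u\|^2 .
$$
For the final point $u$, put $\zeta=u-\bar u$ and $\xi=\nabla h(u)-\nabla h(\bar u)$. The choice of $\rho$ and the $NL$-Lipschitz continuity of $\nabla h$ give
$$
\mathbb E\|\zeta\|^2\le\Big(\frac49\Big)^\rho\|d\|^2\le\frac{\|d\|^2}{25N^2},\qquad \mathbb E\|\xi\|^2\le\frac{L^2\|d\|^2}{25}.
$$
We have $u-y=d+\zeta\in S_{I'}$ and $P_{I'}\nabla h(\bar u)=-Ld$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\langle g,y-u\rangle=\mathbb E\langle Ld-\xi,\,d+\zeta\rangle\ge\Big(1-\frac15-\frac15-\frac1{25}\Big)L\|d\|^2\ge\frac L2\|d\|^2 .
$$
We now average over $I'$. Lemma 3.4 with $q=b^{-2}$ gives
$$
\mathbb E\|g\|^2\le2\,\mathbb E\|P_I\nabla h(\bar u)\|^2+2\,\mathbb E\|\xi\|^2\le289\,b^2L^2\,\mathbb E\|d\|^2 .
$$
Since $2\cdot289\le625$, inequality (3.2) follows. ∎

We can now prove the main result.

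**Theorem 3.6.** *There is an absolute constant $C_0$ such that the following holds with $\omega_N=\exp\big(C_0\sqrt{\ln N\,\ln\ln N}\big)=N^{o(1)}$. Under Assumptions 1 and 2, for every budget $k\ge\omega_N\bar\Gamma$, the edge-local method (MRC) satisfies*
$$
\phi_k-f^*\le\frac{\omega_N^2\,\bar\Gamma^2R_L^2}{k^2}.
$$
*For uniform data, the right-hand side is $\omega_N^2\Gamma^2LR^2/k^2$.*

*Proof.* We first bound $\bar k$. For $\ell<J$, one pass at level $0$ generates $(75b\rho)^\ell$ passes at level $\ell$. The set used in each of them contains every nonroot node independently with probability $b^{-2\ell}$. Also, $b^J\le2^J\sqrt N$. By Lemma 3.2, the expected cost of level $\ell$ is at most
$$
6(75b\rho)^\ell\big(Cb^{-\ell}\Gamma\ln N+2\bar D\big)\le C(150\rho)^J\,\bar\Gamma\ln N .
$$

Each pass at level $J-1$ draws a set $I$ and makes at most $3\rho(|I|+1)$ passes at level $J$ on it. This set has inclusion probability $b^{-2J}\le1/N$. Hence $\mathbb E(|I|+1)\le2$ and $\mathbb E\big[|I|+1\mid i\in I\big]\le3$. Since $\tau(I)\le2+2\sum_{i\in I}\operatorname{dist}(o,i)$, we obtain
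$$
\mathbb E\big[(|I|+1)\tau(I)\big]\le4+6\bar D\le10\bar D .
$$
The expected cost of level $J$ is thus at most $180\rho(75b\rho)^{J-1}\bar D$, which obeys the same bound as the other levels. Altogether,
$$
\bar k\le C(J+1)(150\rho)^J\,\bar\Gamma\ln N.\tag{3.4}
$$
Both $\ln b$ and $J\ln(150\rho)$ are $\mathcal O(\sqrt{\ln N\ln\ln N})$. We can therefore choose $C_0$ so that $150\,b\,\bar k\le\omega_N\bar\Gamma$. In particular $k\ge2\bar k$, and $T\ge k/(4\bar k)$.

Without the rejection of long schedules, Lemmas 3.3 and 3.5 give
$$
\mathbb Ef(u^T)-f^*\le\frac{625\,b^2R_L^2}{T^2}.
$$
By Markov's inequality, a schedule is accepted with probability at least $1/2$. The error is nonnegative, so conditioning on acceptance at most doubles its expectation. Hence
$$
\phi_k-f^*\le\frac{20000\,b^2\bar k^2R_L^2}{k^2}\le\frac{\omega_N^2\bar\Gamma^2R_L^2}{k^2}.\qquad∎
$$

### 3.2. Comparison with selections of probabilities

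The matrix in (1.1) is
$$
Q=\sum_{\{i,j\}\in E}\frac{p_{ij}}{L_i+L_j}\,Q_{ij},
$$
where $Q_{ij}$ is the orthogonal projector onto the feasible vectors supported on blocks $i$ and $j$. In [1] the probabilities are chosen to maximize $\lambda_2(Q)$. The following comparison holds for all choices at once.

**Proposition 3.7.** *For every graph, $N/2\le\Gamma\le N\sqrt D$, and hence $\bar\Gamma\le2N\sqrt D$. For uniform data with $m=1$ and any probabilities with $\lambda_2(Q)>0$,*
$$
L\Gamma^2\le\frac{N-1}{2\lambda_2(Q)} .
$$

*Proof.* Summing the constraints of (2.2) over the singletons gives $\Gamma\ge N/2$.

Next take a breadth-first spanning tree, and let $N_e$ be the number of nodes below the tree edge $e$. Put $w_e=\sqrt{N_e}$ on tree edges and $w_e=0$ elsewhere. Every node on the side of a cut that does not contain the root lies below a tree edge of that cut. So $w$ is feasible, by subadditivity of the square root. Since $\sum_eN_e\le ND$, the Cauchy–Schwarz inequality gives $\sum_ew_e\le N\sqrt D$.

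For the last claim, let $\chi_e\in\mathbb R^N$ be the signed incidence vector of $e$, and let $\mathcal L=\sum_ep_e\chi_e\chi_e^T$. On the invariant subspace $\{(t_ia_i)_{i\in V}:t\in\mathbb R^N\}$, the matrix $Q$ acts as $\mathcal L/(4L)$. Thus $\lambda_2(\mathcal L)\ge4L\lambda_2(Q)>0$.

Put $w_e=\sqrt2\,p_e\|\mathcal L^\dagger\chi_e\|$. For $|B|\le N/2$,
$$
\sqrt{|B|/2}\le\Big\|\mathbf 1_B-\frac{|B|}N\mathbf 1\Big\|=\|\mathcal L^\dagger\mathcal L\mathbf 1_B\|\le\sum_{e\in\partial B}p_e\|\mathcal L^\dagger\chi_e\|,
$$
so $w$ is feasible. Consequently
$$
\Gamma^2\le2\sum_ep_e\|\mathcal L^\dagger\chi_e\|^2=2\operatorname{tr}\mathcal L^\dagger\le\frac{2(N-1)}{\lambda_2(\mathcal L)}\le\frac{N-1}{2L\lambda_2(Q)}.\qquad∎
$$

For uniform data, $m=1$ and $k\ge\omega_N\Gamma$, Theorem 3.6 therefore gives
$$
\phi_k-f^*\le\frac{\omega_N^2N}{2k}\cdot\frac{R^2}{\lambda_2(Q)\,k}.
$$

The gain can be much larger, as the $\sqrt N\times\sqrt N$ grid shows. Let $|B|\le N/2$. If $B$ contains a full row or column, then $|\partial B|\ge\sqrt N/2$. Otherwise each row and column met by $B$ contains a boundary edge, so $|\partial B|\ge2\sqrt{|B|}$. Thus $w_e=\sqrt2$ is feasible and $\Gamma\le3N$. On the other hand, testing $\mathcal L$ with the horizontal coordinate gives $1/\lambda_2(Q)\ge LN^2/C$ for all probabilities. On a path, the corresponding orders are $\Gamma\asymp N^{3/2}$ and $1/\lambda_2(Q)\ge LN^3/C$.

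The table lists the resulting iteration bounds for accuracy $\epsilon$, up to constants, for uniform data and $K=\sqrt{LR^2/\epsilon}\ge1$.

| Method | Edge-local | Square grid | Path |
|---|---|---|---|
| (RCD) [1], best probabilities, $R(x^0)=R$ | yes | $N^2K^2$ | $N^3K^2$ |
| Accelerated sketch descent [6] | no | $N^{3/2}K$ | $N^2K$ |
| Fast gradient method [13], run along tours | yes | $N^{3/2}K$ | $N^{3/2}K$ |
| (MRC) | yes | $N^{1+o(1)}K$ | $N^{3/2+o(1)}K$ |

On the path, (MRC) gains nothing over the fast gradient method. The next subsection explains why.

### 3.3. Lower bounds

We start with a single constraint, using the polynomial technique of Arjevani and Shamir [15] for oblivious methods.

**Theorem 3.8.** *Let the data be uniform with $m=1$, and let $x^0=0$, $R>0$ and $k\ge\Gamma$. For every oblivious linear edge-local method there is a convex quadratic $f$ satisfying Assumption 1, with $\|x^*\|\le R$, such that*
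$$
\phi_k-f^*\ge\frac{\Gamma^2LR^2}{200\,k^2}.
$$

*Proof.* Let $w_e$ be the expected number of uses of the edge $e$, so that $\sum_ew_e=k$. By (2.2) and homogeneity, some set $B$ with $1\le|B|\le N/2$ satisfies
$$
w(\partial B)\le\mu:=k\sqrt{|B|}/\Gamma .
$$
Note that $\mu\ge1$. For $0<\theta\le1$ define
$$
f_\theta(x)=\frac{\theta L}2\big(\sigma-s(x)\big)^2,\qquad s(x)=\sum_{i\in B}a_i^Tx_i,\qquad\sigma^2=\frac{R^2|B|}2 .
$$
This function is block $L$-smooth. It vanishes at the feasible point with blocks $\sigma a_i/|B|$ on $B$ and $-\sigma a_i/(N-|B|)$ elsewhere, whose norm is at most $R$.

Fix the randomness of the method and put $u_t(\theta)=1-s(x^t)/\sigma$. The gradient at $x^t$ is $\theta u_t(\theta)$ times a fixed vector. By induction, $u_t$ is a polynomial with $u_t(0)=1$. Feasibility gives $u_{t+1}=u_t$ unless $e_t\in\partial B$. Hence $\deg u_k$ is at most the number of uses of $\partial B$. By Markov's inequality, this number is at most $2\mu$ on an event of probability at least $1/2$.

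Let $\bar u$ be the conditional mean of $u_k$ on this event. If that mean does not exist, the expected error is infinite for some $\theta$ and we are done. Otherwise the polynomial $P(z)=z\bar u(z^2)$ has degree at most $5\mu$ and satisfies $P'(0)=1$. Bernstein's inequality $|P'(0)|\le\deg P\cdot\max_{[-1,1]}|P|$ then gives some $\theta\in(0,1]$ with $\theta\bar u(\theta)^2\ge1/(25\mu^2)$. By Jensen's inequality,
$$
\mathbb Ef_\theta(x^k)\ge\frac{L\sigma^2}{2}\cdot\frac12\cdot\frac1{25\mu^2}=\frac{\Gamma^2LR^2}{200k^2}.\qquad∎
$$

An adaptive method can concentrate on a single cut, so against such methods we need many cuts at once. A *layered system* is a family of chains of nonempty sets $B_c^1\subseteq\dots\subseteq B_c^r$, indexed by $c$ and of common length $r\le N$, such that:

- each edge belongs to $\partial B_c^l$ for at most two pairs $(c,l)$;
- $|V\setminus B_c^r|\ge|B_c^1|$ for every $c$.

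Its *value* is $r\sum_c\sqrt{|B_c^1|}$.

**Lemma 3.9.** *Some layered system has value $\Phi\ge\Gamma/(C\ln^4N)$.*

*Proof.* Let $\Phi$ be the largest value of a layered system. The singletons, with $r=1$, show that $\Phi\ge N$.

By Linial and Saks [16], the nodes of any graph can be colored with $C\ln N$ colors so that the components of each color class have diameter at most $C\ln N$. For $r\le N$, apply this to the graph that joins nodes at distance at most $2r$. We obtain clusters of diameter at most $Cr\ln N$ in $G$, and distinct clusters of one color are more than $2r$ apart.

Merge a largest cluster with all clusters within distance $2r$ of it, and let $\mathcal C_r$ be the family of the remaining clusters. All parts of the new partition have diameter at most $r\Lambda$, where $\Lambda=\lceil C\ln N\rceil$. For the clusters $c\in\mathcal C_r$ of any one color, the sets $B_c^l=\{v:\operatorname{dist}(v,c)<l\}$ form a layered system. Indeed, their boundaries are disjoint, and the largest cluster lies outside each of them. Hence
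$$
\sum_{c\in\mathcal C_r}\sqrt{|c|}\le\frac{C\Phi\ln N}{r} .
$$

Let $I$ contain each node of $V$ independently with probability $q$. Join the nodes of $I$ that are at distance at most $t$, and let $\nu(t)$ be the number of components minus one, with $\nu(t)=0$ if $I=\emptyset$. By Kruskal's algorithm, a minimum spanning tree of $(I,\operatorname{dist})$ has length $\sum_{t=0}^{N-1}\nu(t)$.

We always have $\mathbb E\nu(t)\le qN\le\sqrt q\,\Phi$. For $r\Lambda\le t<2r\Lambda$, the number $\nu(t)$ is at most the number of clusters of $\mathcal C_r$ met by $I$. A cluster $c$ is met with probability at most $\sqrt{q|c|}$, so $\mathbb E\nu(t)\le C\sqrt q\,\Phi\ln N/r$. Summing over $r=1,2,4,\dots$, we find a random edge set $F_q\subseteq E$ that connects $I$ and satisfies
$$
\mathbb E|F_q|\le C\sqrt q\,\Phi\ln^3N .
$$

Finally put $w_e=7\sum_qq^{-1/2}\Pr(e\in F_q)$, where $q$ runs over $1,\frac12,\dots,2^{-\lceil\log_2N\rceil}$. Given $B$ with $1\le|B|\le N/2$, choose $q$ with $\frac12\le q|B|\le1$. With probability at least $(1-\exp(-1/2))^2>1/7$, the set $I$ meets both $B$ and its complement, and then $F_q$ meets $\partial B$. So $w$ is feasible for (2.2), and $\Gamma\le C\Phi\ln^4N$. ∎

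We place a hard function on each chain. It is a maximum of hidden linear pieces, smoothed locally as in Guzmán and Nemirovski [17]. As in [18], a norm term makes large queries useless.

**Theorem 3.10.** *For every graph $G$ and every $k\ge\Gamma$ there is $m$ with the following property. Let $a_i=I_m$, $x^0=0$ and $L,R>0$. For every randomized edge-local method there is a block $L$-smooth $f$, with a solution satisfying $\|x^*\|\le R$, such that*
$$
\phi_k-f^*\ge\frac{\Gamma^2LR^2}{C\,k^2\ln^9N}.
$$

*Proof.* **The function.** Take the system of Lemma 3.9 and set
$$
N_c=|B_c^1|,\qquad\lambda=\max\{1,4k/\Phi\},\qquad T_c=\lceil\lambda\sqrt{N_c}\rceil,\qquad\Sigma=\sum_cT_c .
$$
Then $\Sigma\ge4k/r$ and $\lambda\le Ck\ln^4N/\Gamma$.

Split the $m$ goods into groups of a common size $m'$, one group for each pair $(c,j)$ with $1\le j\le T_c$. Independently for each pair, let $v_{c,j}$ be a uniformly random coordinate vector of its group. Let $s_c^l(x)$ be the restriction of $\sum_{i\in B_c^l}x_i$ to the groups of chain $c$, and let $s_c=(s_c^1,\dots,s_c^r)$.

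With $\Theta=\max_c\{2(T_c+1)\sqrt{T_c}+T_c+2\}$ and $p=2+\ln N$, define
$$
\varphi_c(s)=\max\Big\{-T_c-2,\ \ \max_l2\|s^l\|-\Theta,\ \ \max_{l,j}\big(-\langle v_{c,j},s^l\rangle-j\big)\Big\},
$$
$$
\psi_c(s)=\min_u\big\{\varphi_c(u)+20\|s-u\|_p^2\big\},\qquad f(x)=\sum_c\psi_c(s_c(x)),
$$
where $\|s\|_p=(\sum_l\|s^l\|^p)^{1/p}$. The function $\varphi_c$ is convex and $2$-Lipschitz for this norm. Hence the minimizing $u$ lies within $1/10$ of $s$, and $\varphi_c-1/20\le\psi_c\le\varphi_c$.

The inequality
$$
\|s+v\|_p^2+\|s-v\|_p^2\le2\|s\|_p^2+2(p-1)\|v\|_p^2
$$
holds in $L^p$ for $p\ge2$ [19]. It also holds for our norm, which embeds isometrically in $L^p$ by means of Gaussian variables. It follows that
$$
\psi_c(s+v)+\psi_c(s-v)-2\psi_c(s)\le40p\|v\|_p^2 .
$$
Since $r^{1/p}\le3$ and different chains use different goods, the convex function $f$ is differentiable and block $L_0$-smooth with $L_0=C\ln N$.

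For each $c$, add the vector $N_c^{-1}(T_c+1)\sum_jv_{c,j}$ to every node of $B_c^1$, and subtract it from $N_c$ nodes outside $B_c^r$. The resulting point $x^*$ is feasible and gives each $\psi_c$ its minimum value $-T_c-2$. Moreover,
$$
\|x^*\|^2=\sum_c\frac{2(T_c+1)^2T_c}{N_c}\le18\lambda^2\Sigma .
$$

**The pieces are revealed slowly.** For each chain $c$, divide time into rounds. A round ends once each of the $r$ boundaries $\partial B_c^l$ has been used during it. Let $n_c(t)$ count the rounds completed in iterations $0,\dots,t-1$. The first property of a layered system gives
$$
\sum_cn_c(k)\le2k/r\le\Sigma/2 .
$$

Consider an auxiliary run in which the gradient at $x^t$ is computed after deleting from each $\varphi_c$ the pieces with $j\ge n_c(t)+2$. In this run, for $t\ge1$, the event $\{j\ge n_c(t-1)+2\}$ does not depend on $v_{c,j}$, and neither does $x^t$ on that event. For a fixed vector $s$ with $\|s\|\le\Theta$,
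$$
\Pr\big(|\langle v_{c,j},s\rangle|>1/4\big)\le16\Theta^2/m' .
$$
Choose $m'\ge32kr\Sigma\Theta^2$. By a union bound, with probability at least $1/2$,
$$
|\langle v_{c,j},s_c^l(x^t)\rangle|\le\tfrac14\quad\text{whenever }1\le t\le k,\ \ j\ge n_c(t-1)+2,\ \ \|s_c^l(x^t)\|\le\Theta.\tag{3.5}
$$

Assume (3.5), and fix $t\le k$ and a chain $c$ with $\nu:=n_c(t)<T_c$. We claim that at $s_c(x^t)$ some retained piece is at least $-\nu-5/4$ and exceeds every deleted piece by at least $1/2$.

If $\max_l\|s_c^l(x^t)\|>\Theta$, the norm term is positive and exceeds all linear pieces by at least $1$, so the claim holds.

Otherwise, (3.5) bounds the deleted pieces by $-\nu-7/4$; for $t=0$ this follows from $x^0=0$. Let $t_0$ be the first time with $n_c(t_0)=\nu$. Some boundary $\partial B_c^l$ is unused in iterations $t_0,\dots,t-1$, so feasibility gives $s_c^l(x^t)=s_c^l(x^{t_0})$. Either $t_0=0$ and this vector is zero, or $n_c(t_0-1)=\nu-1$ and (3.5) applies at time $t_0$ with $j=\nu+1$. In both cases the piece $(l,\nu+1)$ is at least $-\nu-5/4$. This proves the claim.

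By the claim, the deletion does not change $\varphi_c$ within distance $1/6$ of $s_c(x^t)$. It therefore does not change $\psi_c$ near that point. So on the event (3.5), the auxiliary run coincides with the true run on $f$.

**The error.** On this event, the claim at $t=k$ gives
$$
\psi_c(s_c(x^k))+T_c+2\ge T_c-n_c(k),
$$
an inequality that is trivial when $n_c(k)\ge T_c$. Summing over $c$, we get $f(x^k)-f^*\ge\Sigma/2$. Hence, for some fixed choice of the vectors $v_{c,j}$,
$$
\phi_k-f^*\ge\frac\Sigma4\ge\frac{\|x^*\|^2}{72\lambda^2}\ge\frac{\Gamma^2L_0\|x^*\|^2}{Ck^2\ln^9N}.
$$
Neither $L_0$ nor $\|x^*\|$ depends on this choice. Rescaling the argument and the values of $f$ gives the prescribed $L$ and $R$. ∎

## 4. Conclusion

Under Assumptions 1 and 2, feasible updates of two neighboring blocks suffice for the expected error $N^{o(1)}\bar\Gamma^2R_L^2/k^2$ after a prescribed number $k\ge\omega_N\bar\Gamma$ of iterations. For uniform data, this replaces the spectral factor in (1.1) by the isoperimetric quantity $\Gamma$, the rate $1/k$ by $1/k^2$, and the level set radius by the distance to a solution. On every graph, the resulting bound is optimal up to $N^{o(1)}$ for oblivious linear methods with one constraint, and for all edge-local methods with sufficiently many goods.

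Two questions remain open here. We do not know whether the factor $\omega_N$ can be removed. We also have no matching lower bound for arbitrary adaptive methods with a single constraint, which may be able to exploit the low dimension of the coupling.
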